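# The Optimal One-Round Loss Reduction of Federated Meta-Learning over Multi-Access Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In federated meta-learning (FML) over a wireless uplink, every device can report the size of its meta-gradient, but only a few can upload the vector. Yue et al. used such reports to bound from below the loss reduction in one round. Their bound pays first-order penalties for heterogeneity and noise, and it becomes vacuous well before stationarity. In this paper, we determine the largest reduction that the reports can guarantee, for every profile of reports and every pattern of usable resource blocks. One determinantal selection rule with suitable aggregation weights attains this value. It never violates the resource constraints and needs no similarity assumption. We then show that, in high dimension, no one-round protocol guarantees more, even if it is biased or nonlinear and receives $o(d)$ bits of side information, where $d$ is the model dimension. The two bounds agree including the constant. As a consequence, device selection no longer causes an error floor.

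## I. Introduction

Edge devices often hold too little data to train a model alone, and their tasks differ too much for one model to serve them all. Federated meta-learning addresses both problems by training a shared initialization that each device adapts with a gradient step [2], [3]. Over a wireless network, only the devices that obtain a resource block (RB) can upload in a round. The server must therefore decide whom to hear.

Yue et al. [1] approached this decision through a lower bound on the one-round loss reduction. Their algorithm, NUFM, collects a scalar from each device and selects the devices that maximize the bound. Three difficulties remain. First, the bound certifies no progress once the gradient norms fall below the sum of the heterogeneity and noise levels. Second, it can fail when the selection depends on the sampled gradients, as it does in NUFM. Third, it has no converse, so it does not tell us what a better rule could achieve.

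We resolve these difficulties in two steps: 1) we construct a selection rule and compute the reduction that it guarantees; 2) we construct FML instances on which no protocol does better. Our contributions are as follows.

- We prove a one-round guarantee $\Psi(\varepsilon)/(2L_F)$, valid whenever the objective is $L_F$-smooth and its gradient has norm at least $\varepsilon$ (Theorem 1). The underlying inequality contains the corrected bound of [1]. For unbiased updates, $m$ interchangeable RBs, and reports with mean $\bar s$ of which none is dominant,
$$\Psi(\varepsilon)=\frac{\varepsilon^4}{\varepsilon^2+(\bar s^2-\varepsilon^2)/m}.$$
- We prove that $\Psi(\varepsilon)/(2L_F)$ is the exact minimax value as $d\to\infty$, for each profile of reports and each RB pattern (Theorem 2). The same selection law is optimal for all $\varepsilon$.
- We derive a convergence guarantee without a selection-induced floor (Corollary 2). For comparison, we find the exact floor of NUFM with noiseless gradients (Proposition 1).

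Section II discusses earlier work, and Section III sets up the problem. Section IV gives the guarantee and the algorithm. Section V gives the converse and the comparisons. Section VI treats other local updates, and Section VII concludes. Full proofs are in the appendices.

## II. Related Work

Fallah et al. [3] analyze non-convex FML with uniform selection, and Wang et al. [4] reduce its inner-step bias with device memory. Among non-uniform rules, Marnissi et al. [5] select the largest gradient norm and assume that the selected gradient is aligned with the global one. Su et al. [6] determine, up to constants, the error floor caused by adversarial dropout. Xu et al. [7] schedule the mode of a determinantal process built from gradient similarities, and their bound retains a bias term.

The closest guarantee is that of optimal client sampling (OCS), by Chen et al. [8]. OCS also uses one norm per device. It minimizes a variance bound among unbiased samplings, but it meets the upload budget only in expectation. Ribero et al. [9] allow general feasible sets and minimize a variance surrogate of the same form as (4) below. Barnes et al. [10] show that one choice of marginals is optimal for unbiased sparsification under many divergences. Aronow and Lopatto [11] obtain an exact minimax theory for unbiased survey estimation with an expected sample size, and they note that fixed-size designs generally do not attain their bound. To our knowledge, the exact value under hard constraints, over all selection and aggregation rules, was not known.

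Several of our tools are classical. Lemma 1 is Fujishige's decomposition of a matroid [12]. Determinantal sampling is developed in [13], [14], and the rescaling that produces prescribed marginals goes back to Barthe [15]. With one level, Lemma 2 says that the Horvitz–Thompson estimator is no worse than sampling with replacement, a property studied by Gabler [16]. Negative correlation alone, as provided by matroid rounding [17], gives a variance bound with twice the leading term. The converse uses Blackwell's comparison of experiments [18] and the random rotations familiar from oracle lower bounds [19]. Our contribution is the exact minimax value and the proof that a single selection law attains it.

## III. Preliminaries and Assumptions

### A. Federated Meta-Learning Problem

There are $n$ devices with expected losses $f_i$ on $\mathbb R^d$. For an adaptation stepsize $\alpha\ge0$, the objective is
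$$F(\theta)=\frac1n\sum_{i=1}^nF_i(\theta),\qquad F_i(\theta)=f_i\big(\theta-\alpha\nabla f_i(\theta)\big).\tag{1}$$
In round $k$, device $i$ uses mini-batch derivatives on three independent batches to compute
$$g_i=\big(I-\alpha\tilde\nabla^2f_i(\theta^k,\mathcal D_i'')\big)\,\tilde\nabla f_i\big(\theta^k-\alpha\tilde\nabla f_i(\theta^k,\mathcal D_i),\mathcal D_i'\big).\tag{2}$$
All one-round statements are conditional on the past. We write $\mu=\nabla F(\theta^k)$.

### B. The Existing Bound

NUFM selects the set $\mathcal N_k$ of the $m$ devices with the largest scores $\|g_i\|^2-2\lambda\|g_i\|$. Here $\lambda\ge0$ is a parameter, common to all devices when their batch sizes agree. The update is $\theta^{k+1}=\theta^k-\frac\beta m\sum_{i\in\mathcal N_k}g_i$. Theorem 1 of [1] bounds the expected reduction from below by
$$\beta\,\mathbb E\Big[\frac1m\sum_{i\in\mathcal N_k}\Big(\big(1-\tfrac{L_F\beta}2\big)\|g_i\|^2-(\sqrt\Gamma+\sigma_{F_i})\sqrt{\mathbb E[\|g_i\|^2\mid\mathcal N_k]}\Big)\Big],\tag{3}$$
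where $\|\nabla F_i-\nabla F_j\|\le\Gamma$ and $\mathbb E\|g_i-\nabla F_i(\theta^k)\|^2\le\sigma_{F_i}^2$.

Two corrections are needed. The proof yields $\Gamma$ in place of $\sqrt\Gamma$. It also applies the noise bound after conditioning on $\mathcal N_k$, which is justified when $\mathcal N_k$ is independent of the batches. Without that restriction, (3) can fail.

**Example 1.** Let $d=m=\lambda=1$, use batches of size one, and let every sample loss be $x\theta$. Take $x=-2$ with probability $0.001$ and $x=1$ otherwise. The constants of [1] are $L_F=\Gamma=0$ and $\sigma_{F_i}=\sqrt{6\operatorname{Var}x}<0.24$. As $n\to\infty$, NUFM selects a gradient equal to $-2$ with probability tending to one. Then (3) exceeds $3.5\beta$, while the expected reduction tends to $-1.994\beta$.

### C. Communication Model

Each device first sends a scalar *report* $s_i>0$. As in [1], a device uses at most one RB, and an RB serves at most one device. We join a device to an RB if it can upload on that RB within its power limit and the deadline. A set of devices is *schedulable* if it can be matched to distinct RBs in this graph.

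The schedulable sets form a matroid [20]. Let $m\ge1$ be its rank, and call the schedulable sets of size $m$ *bases*. Let $\mathcal P$ be the convex hull of their indicator vectors.

A complete graph describes $m$ interchangeable RBs. A prescribed selection is described by giving private RBs to the selected devices and none to the others. The graph may be any function of the reports and of channel states that are independent of the batches. We write $\mathcal R$ for the information in the reports and the graph.

### D. Assumptions

**Assumption 1 (Smoothness).** The gradient $\nabla F$ is $L_F$-Lipschitz, with $L_F>0$.

**Assumption 2 (Reports).** The pairs $(g_i,s_i)$ are independent across devices, and $\mathbb E[\|g_i\|^2\mid s_i]\le s_i^2$.

**Assumption 3 (Bias and Variance).** We have $\|\mu-\frac1n\sum_i\mathbb Eg_i\|\le\delta_0$ and $\frac1n\sum_i\mathbb E\|g_i-\mathbb Eg_i\|^2\le\sigma^2$.

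Assumptions 1 and 3 follow from the hypotheses of [1] by its Lemmas 1 and 2. There, $\delta_0=O(\alpha/\sqrt D)$ for inner batches of size $D$. If devices sample independently, Assumption 2 holds for $s_i=(\mathbb E\|g_i\|^2)^{1/2}$ and for $s_i=\|g_i\|$, with a zero rounded up. We make no similarity assumption.

## IV. Determinantal Federated Meta-Learning

### A. Device Contribution Quantification

Put $c_i=s_i/n$, and let $H_0$ be the set of devices with no usable RB. Let $\pi^*$ attain
$$M=\min_{\pi\in\mathcal P}\sum_{i\notin H_0}\frac{c_i^2}{\pi_i}.\tag{4}$$
Let $h_1>\dots>h_p$ be the distinct values of $c_i/\pi_i^*$ outside $H_0$. The devices with value $h_l$ form the *level* $H_l$. Set
$$C_l=\sum_{i\in H_l}c_i,\qquad m_l=\sum_{i\in H_l}\pi_i^*\qquad(0\le l\le p).$$
Thus $m_0=0$, $C_l=m_lh_l$ for $l\ge1$, and $M=\sum_{l\ge1}C_l^2/m_l$. Two lemmas precede the main result.

**Lemma 1.** *The numbers $m_1,\dots,m_p$ are positive integers. Every $\pi\in\mathcal P$ has mass at most $m_1+\dots+m_l$ on $H_1\cup\dots\cup H_l$. A random base with marginals $\pi^*$ almost surely has exactly $m_l$ devices in $H_l$.*

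*Sketch of Proof.* Such a base has maximum weight when each device of $H_l$ has weight $h_l^2$. See Appendix A.

For a base $S$ and weights $v\in\mathbb R^p$ determined by $\mathcal R$, define
$$\hat g=\sum_{l=1}^pv_l\sum_{i\in S\cap H_l}\frac{g_i}{n\pi_i^*},\qquad \bar A_l=\frac1n\sum_{i\in H_l}\mathbb E[g_i\mid\mathcal R]\quad(l\ge1).\tag{5}$$
Let $\bar A_0=\mu-\sum_{l\ge1}\bar A_l$.

**Lemma 2.** *There is an $n\times n$ orthogonal projection $\Pi$ of rank $m$ with diagonal $\pi^*$ whose principal $m\times m$ minors $\det\Pi_S$ vanish unless $S$ is a base. If Assumption 2 holds and $S$ is drawn with probability $\det\Pi_S$, then*
$$\mathbb E[\hat g\mid\mathcal R]=\sum_{l\ge1}v_l\bar A_l,\qquad \mathbb E\big[\|\hat g-\mathbb E[\hat g\mid\mathcal R]\|^2\mid\mathcal R\big]\le\sum_{l\ge1}v_l^2\,\frac{C_l^2-\|\bar A_l\|^2}{m_l}.\tag{6}$$

*Sketch of Proof.* We rescale a matrix that represents the matroid. Lemma 1 makes $\Pi$ block diagonal, and a trace inequality applies to each block. See Appendix B.

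Lemma 2 bounds the mean-square error of $\hat g$ by $J(v;\bar A)$, where, with $v_0=0$,
$$J(v;A)=\Big\|\sum_{l=0}^p(1-v_l)A_l\Big\|^2+\sum_{l=1}^pv_l^2\,\frac{C_l^2-\|A_l\|^2}{m_l}.\tag{7}$$
Fix a bias allowance $\delta\ge0$, put $b=C_0+\delta$, and let $0<\varepsilon\le b+\sum_{l\ge1}C_l$. Call a family of Euclidean vectors $A=(A_0,\dots,A_p)$ *admissible* if
$$\|A_0\|\le b,\qquad\|A_l\|\le C_l\quad(l\ge1),\qquad\Big\|\sum_{l=0}^pA_l\Big\|=\varepsilon.$$
Define
$$\Psi(\varepsilon)=\varepsilon^2-\min_{v\in\mathbb R^p}\ \max_{A\text{ admissible}}J(v;A).\tag{8}$$
The inner problem is a semidefinite program in the Gram matrix of $A$, and the outer problem is convex. Neither involves $d$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Draw $S$ as in Lemma 2 and set $\theta^{k+1}=\theta^k-\hat g/L_F$. Then*
$$\mathbb E[F(\theta^k)-F(\theta^{k+1})\mid\mathcal R]\ge\frac{\|\mu\|^2-J(v;\bar A)}{2L_F}.\tag{9}$$
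*If $\|\mu\|\ge\varepsilon$, $\|\mu-\frac1n\sum_i\mathbb E[g_i\mid\mathcal R]\|\le\delta$, and $v$ attains the minimum in (8), then*
$$\mathbb E[F(\theta^k)-F(\theta^{k+1})\mid\mathcal R]\ge\frac{\Psi(\varepsilon)}{2L_F}.\tag{10}$$

*Sketch of Proof.* Smoothness converts the mean-square error into a loss reduction, and a scaling argument covers $\|\mu\|>\varepsilon$. See Appendix C.

Theorem 1 is conditional on the reports, so it remains valid when they depend on the noise. For deterministic reports one may take $\delta=\delta_0$. The next result makes $\Psi$ explicit.

**Corollary 1.** *We have $\Psi(\varepsilon)>0$ if and only if $\varepsilon>b$. If $\varepsilon>b$, and either $b=0$ or $\varepsilon^2<M$, then*
$$\frac{\varepsilon^2(\varepsilon-b)^2}{M+(1-\frac1m)(\varepsilon-b)^2}\le\Psi(\varepsilon)\le\frac{\varepsilon^2(\varepsilon-b)^2}{M}.\tag{11}$$
*Equal weights guarantee the left side, and the left inequality is an equality when $p=1$.*

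*Sketch of Proof.* Test (8) with equal weights and with collinear vectors. See Appendix D.

For example, take the complete graph and $\delta=0$, and suppose that $\max_is_i\le\frac1m\sum_js_j$. By the Cauchy–Schwarz inequality, $\pi_i^*=ms_i/\sum_js_j$, so $p=1$. With $\bar s=\frac1n\sum_is_i$, we obtain
$$\Psi(\varepsilon)=\frac{\varepsilon^4}{\varepsilon^2+(\bar s^2-\varepsilon^2)/m}.\tag{12}$$

### B. Device Selection

Theorem 1 leads to the following procedure. Like NUFM, it uses one scalar per device and $m$ uploads per round.

**Algorithm 1 (Determinantal FML, round $k$).**

1. Each device computes $g_i$ by (2) and reports $s_i$.
2. The server solves (4), forms $\Pi$, and draws $S$ with probability $\det\Pi_S$.
3. The server matches $S$ to RBs, and the devices in $S$ upload.
4. The server sets $\theta^{k+1}=\theta^k-\hat g/L_F$.

The selection involves no unknown constants. With equal weights, the only parameter is a learning rate. The following guarantee applies in particular to sample-norm reports.

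**Corollary 2.** *Suppose that Assumptions 1–3 hold and that the graph is fixed before the batches are drawn. Let $v_l=L_F\beta$ for all $l$, with $0<\beta\le1/L_F$. If $\delta_0+\frac1n\sum_{i\in H_0}\|\mathbb Eg_i\|\le\omega$ and $\mathbb EM+\sigma^2/n\le W$, then*
$$\mathbb E[F(\theta^k)-F(\theta^{k+1})]\ge\frac\beta2\big(\|\mu\|^2-\omega^2\big)-\frac{L_F\beta^2}2W.\tag{13}$$
*If these bounds hold in every round and $F(\theta^0)-\inf F\le\Delta$, then $\beta=\min\{1/L_F,\sqrt{2\Delta/(L_FKW)}\}$ gives*
$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(\theta^k)\|^2\le\omega^2+\frac{2L_F\Delta}K+2\sqrt{\frac{2L_F\Delta W}K}.\tag{14}$$

*Sketch of Proof.* Average (9) over the reports and sum over rounds. See Appendix D.

When every device has a usable RB, we may take $\omega=\delta_0$. Only the bias of the local estimator then remains in the floor. Heterogeneity and variance enter (13) at order $\beta^2$, whereas they enter (3) at order $\beta$.

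## V. Optimality over Wireless Networks

### A. A Matching Converse

We now take $\delta=0$. The main difficulty is that a competing protocol need not respect the levels. The next lemma gives one configuration that is hard for all schedulable sets at once.

**Lemma 3.** *For $0<\varepsilon\le\bar s$, there are $a_1,\dots,a_n$ in the unit ball of $\mathbb R^n$ with $\|\sum_ic_ia_i\|=\varepsilon$ such that every $w\in\mathbb R^n$ with schedulable support satisfies*
$$\Big\|\sum_i(1-w_i)c_ia_i\Big\|^2+\sum_iw_i^2c_i^2(1-\|a_i\|^2)\ge\varepsilon^2-\Psi(\varepsilon).\tag{15}$$

*Sketch of Proof.* A stochastic matrix transforms any marginals and weights into level weights whose worst-case error is no larger. The minimax theorem then supplies the $a_i$. See Appendix E.

A *$B$-bit protocol* knows the graph, the reports, $\varepsilon$, and $L_F$. It observes all inner products $\langle g_i,g_j\rangle$, including the sample norms. It also receives a $B$-bit message, which may be any function of all losses and data. It then chooses a schedulable set, receives the $g_i$ of that set, and outputs any $\theta^{k+1}$. Every step may be randomized.

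**Theorem 2.** *Fix $\alpha\ge0$, $L_F>0$, the batch sizes, the graph, positive reports $s_i$, a number $0<\varepsilon\le\bar s$, and $d>n$. For every $B$-bit protocol there is an FML instance with quadratic losses that satisfies Assumptions 1 and 2, has*
$$\mathbb Eg_i=\nabla F_i(\theta^k),\qquad\mathbb E\|g_i\|^2=s_i^2,\qquad\|\mu\|=\varepsilon,$$
*and on which*
$$\mathbb E[F(\theta^k)-F(\theta^{k+1})]\le\frac{\Psi(\varepsilon)}{2L_F}+\frac{\varepsilon^2}{2L_F}\Big(\frac{2n}{\sqrt d}+\frac{3(B+1)}{d-n}\Big).\tag{16}$$

*Sketch of Proof.* We rotate the configuration of Lemma 3 at random and add Gaussian noise. Lemma 3 limits progress within the span of the uploads. Rotation invariance limits progress outside it. See Appendix F.

Theorem 1 applies to these instances with $\delta=0$. Hence the minimax reduction tends to $\Psi(\varepsilon)/(2L_F)$ as $d\to\infty$ with $B=o(d)$.

This optimality concerns one round and the information listed above. It does not cover servers that store earlier gradients, or that know additional bounds on noise or heterogeneity. The hard instances are quadratic, so they lack the global gradient bound of [1], which we do not assume.

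### B. Comparison with Existing Schemes

*1) The bound of Yue et al.:* Prescribe $\mathcal N_k$ independently of the batches, take $s_i^2=\mathbb E\|g_i\|^2$, and set $v_l=nL_F\beta/m$. This is the update of [1]. With sums over $l\ge1$, we have
$$\Big\|\sum_l\bar A_l\Big\|^2+\sum_l\frac{C_l^2-\|\bar A_l\|^2}{m_l}\le\Big(\sum_lC_l\Big)^2.$$
Therefore the right side of (9) is at least
$$\frac\beta m\sum_{i\in\mathcal N_k}\Big(\langle\mu,\mathbb Eg_i\rangle-\frac{L_F\beta}2s_i^2\Big).$$
Moreover, $\langle\mu,\mathbb Eg_i\rangle=s_i^2-\mathbb E\langle g_i-\mu,g_i\rangle\ge s_i^2-(\Gamma+\sigma_{F_i})s_i$. Thus (9) implies the corrected form of (3). That bound is nonpositive once $s_i\le\Gamma+\sigma_{F_i}$ for all $i$, whereas (10) is positive for every $\varepsilon>b$.

*2) Optimal client sampling:* On the complete graph, OCS uses the marginals $\pi^*$ with independent coins. Let $A$ be admissible with $b=0$. Consider $F$ with Hessian $L_FI$ and unbiased updates with $\|g_i\|=s_i$ and $\mathbb Eg_i=n\pi_i^*A_l/m_l$ on $H_l$. With learning rate $v/L_F$, independence shows that OCS has mean-square error
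$$J(v\mathbf 1;A)+v^2\sum_{l\ge1}\frac{\|A_l\|^2}{m_l^2}\sum_{i\in H_l}\pi_i^*(1-\pi_i^*).$$
Its worst-case reduction is therefore never above (10), although it may exceed the budget. For equal reports $s$, its best guarantee replaces (12) by $\varepsilon^4/(\varepsilon^2+s^2/m-\varepsilon^2/n)$, which is strictly smaller for $m<n$.

The gain over OCS is at most a factor of two, because OCS achieves $\varepsilon^4/(M+\varepsilon^2)$ and $\Psi\le\min\{\varepsilon^2,\varepsilon^4/M\}$. This factor is approached for $m=1$, $s=\varepsilon$, and $n\to\infty$. By Theorem 2, no further gain is available.

*3) The floor of NUFM:* Yue et al. leave the convergence of NUFM open. For noiseless gradients, the next result settles it and shows that the floor cannot be removed by a better analysis.

**Proposition 1.** *Let $g_i=\nabla F_i(\theta^k)$, $2\le m<n$, and $q=1-m/n$. Suppose that Assumption 1 holds, that $F(\theta^0)-\inf F\le\Delta$, and that $\frac1n\sum_i\|\nabla F_i-\nabla F\|^2\le V$ everywhere. Define*
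$$R=\operatorname{median}\Big\{q\sqrt{\tfrac V{1-q^2}},\ 2q\lambda,\ \sqrt{\tfrac{qV}{1-q}}\Big\}.$$
*For $0<\beta\le(1-q)/L_F$, NUFM satisfies $\min_{k<K}\|\nabla F(\theta^k)\|^2\le R^2+2\Delta/(\beta K)$. For every $R'<R$, there is such an instance on which NUFM stays forever at a point with $\|\nabla F\|>R'$.*

*Sketch of Proof.* Either NUFM selects the largest norms, or every omitted norm is at most $2\lambda$. See Appendix G.

## VI. Extension to Multiple Steps and First-Order Approximations

Theorem 1 and its corollaries use the local update only through Assumptions 2 and 3. They therefore apply to the Hessian-free estimators of [1], [3], with the corresponding $\delta_0$ and $\sigma$.

They also apply to $\tau$ local steps with rate $\beta'$, where $g_i$ is the average of the stochastic meta-gradients along the local path. Suppose that each $F_i$ is $L_F$-smooth, and that each stochastic meta-gradient has conditional bias at most $\delta_1$ and expected norm at most $G$. After $t$ steps, the expected displacement is at most $\beta'Gt$. Hence we may take $\delta_0=\delta_1+L_F\beta'G(\tau-1)/2$.

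## VII. Conclusion

We have found the largest one-round loss reduction that gradient-norm reports can guarantee in high-dimensional FML under RB constraints. A determinantal rule attains it for every profile of reports and every RB pattern. It remains open to find an equally explicit value when noise and similarity constants are also known, or when the server keeps a limited number of past gradients.

## Appendix A. Proof of Lemma 1

Every device outside $H_0$ belongs to a base. Hence the minimum in (4) is finite and attained, and $\pi_i^*>0$ outside $H_0$. Give each device of $H_l$ the weight $h_l^2$. The first-order condition for (4) says that $\pi^*$ has maximum total weight in $\mathcal P$.

Let $U_l=H_1\cup\dots\cup H_l$ and $h_{p+1}=0$, and write $\pi(U)=\sum_{i\in U}\pi_i$. The weight of $\pi$ is
$$\sum_{l=1}^p(h_l^2-h_{l+1}^2)\,\pi(U_l),$$
and $\pi(U_l)\le\operatorname{rank}(U_l)$. Extending a schedulable set successively through $U_1,\dots,U_p$ gives a base that attains all these inequalities. The coefficients are positive, so every maximizer attains them all. In particular, $m_1+\dots+m_l=\operatorname{rank}(U_l)$, which proves the first two claims.

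A random base with marginals $\pi^*$ satisfies $|S\cap U_l|\le\operatorname{rank}(U_l)$, with equality in expectation. Equality therefore holds almost surely. ∎

## Appendix B. Proof of Lemma 2

We use two published facts.

- Put algebraically independent reals at the edges of the device-by-RB matrix, and zeros elsewhere. Then a set of rows is linearly independent exactly when it is schedulable [20].
- For an orthogonal projection $\Pi$ of rank $m$, the minors $\det\Pi_S$ with $|S|=m$ form a probability distribution. Under it, $\Pr(i\in S)=\Pi_{ii}$ and $\Pr(i,j\in S)=\Pi_{ii}\Pi_{jj}-\Pi_{ij}^2$ for $i\ne j$ [13].

*Existence.* Keep $m$ independent columns of the matrix above, and call the result $\Phi$. This preserves the dependencies among rows. For $y\in\mathbb R^n$ and $Y=\operatorname{diag}(e^{y_i})$, let
$$\Pi(y)=Y^{1/2}\Phi(\Phi^\top Y\Phi)^{-1}\Phi^\top Y^{1/2},\qquad\phi(y)=\log\det(\Phi^\top Y\Phi)-\langle\pi^*,y\rangle.$$
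Then $\Pi(y)$ is an orthogonal projection of rank $m$ whose principal $m\times m$ minors vanish off the bases. Also, $\partial_i\phi(y)=\Pi(y)_{ii}-\pi_i^*$.

By the Cauchy–Binet formula,
$$\det(\Phi^\top Y\Phi)=\sum_{S\text{ base}}(\det\Phi_S)^2e^{y(S)},$$
where $\Phi_S$ consists of the rows in $S$. Since $\pi^*\in\mathcal P$, some base has $y(S)\ge\langle\pi^*,y\rangle$. Thus $\phi$ is bounded below, so its gradient tends to zero along some sequence. The projections of rank $m$ form a compact set, and any limit point of $\Pi(y)$ along this sequence has the required properties.

*Block structure.* Since $\sum_j\Pi_{ij}^2=\pi_i^*$, the variance of $|S\cap H_l|$ equals $\sum_{i\in H_l,\,j\notin H_l}\Pi_{ij}^2$. It vanishes by Lemma 1. Hence $\Pi$ is block diagonal, and its block on $H_l$ is $Q_lQ_l^\top$, where $Q_l$ has $m_l$ orthonormal columns. For real numbers $x_i$,
$$\sum_{i,j\in H_l}\Pi_{ij}^2x_ix_j=\|Q_l^\top\operatorname{diag}(x)Q_l\|_{\mathrm F}^2\ge\frac1{m_l}\Big(\sum_{i\in H_l}\pi_i^*x_i\Big)^2,\tag{17}$$
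because the last sum is the trace of this $m_l\times m_l$ matrix. Summing over coordinates extends (17) to vectors.

*Moments.* Given $\mathcal R$, the variables $S,g_1,\dots,g_n$ are independent. This gives the formula for the mean. For $i\in H_l$ with $l\ge1$, put $x_i=v_l\mathbb E[g_i\mid\mathcal R]/(n\pi_i^*)$. Then
$$\mathbb E[\|\hat g\|^2\mid\mathcal R]\le\sum_{l\ge1}v_l^2\sum_{i\in H_l}\frac{c_i^2}{\pi_i^*}+\sum_{i,j\notin H_0}(\pi_i^*\pi_j^*-\Pi_{ij}^2)\langle x_i,x_j\rangle,$$
where the terms with $i=j$ in the last sum are zero. The first sum equals $\sum_lv_l^2C_l^2/m_l$. By (17), the second is at most $\|\sum_lv_l\bar A_l\|^2-\sum_lv_l^2\|\bar A_l\|^2/m_l$. This proves (6). ∎

## Appendix C. Proof of Theorem 1

We first check that the minimum in (8) is attained. The function $v\mapsto\max_AJ(v;A)$ is finite and convex. If $\varepsilon<b+\sum_{l\ge1}C_l$, some admissible $A$ has $\|A_l\|<C_l$ for all $l\ge1$, so the function is coercive. Otherwise all admissible families are aligned and of full length, and the function is the square of an affine function. In both cases a minimizer exists. Since $J\ge0$ and $J(0;A)=\varepsilon^2$, we have $0\le\Psi\le\varepsilon^2$.

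By Assumption 1,
$$F(\theta^k)-F(\theta^{k+1})\ge\frac{2\langle\mu,\hat g\rangle-\|\hat g\|^2}{2L_F}=\frac{\|\mu\|^2-\|\mu-\hat g\|^2}{2L_F}.$$
Together with Lemma 2, this gives (9).

Next, write $\|\sum_lA_l\|^2-J(v;A)=\mathcal Q(A)-M_v$. Here $\mathcal Q$ is a quadratic form in $A$, and $M_v=\sum_{l\ge1}v_l^2C_l^2/m_l\ge0$. Assumption 2 gives $\|\bar A_l\|\le C_l$ for $l\ge1$ and $\|\bar A_0\|\le C_0+\delta$. So $r\bar A$ is admissible for $r=\varepsilon/\|\mu\|\le1$.

For the minimizing $v$, it follows that $r^2\mathcal Q(\bar A)-M_v\ge\Psi\ge0$. Hence $\mathcal Q(\bar A)\ge0$, and so $\mathcal Q(\bar A)-M_v\ge\Psi$. This proves (10). ∎

## Appendix D. Proof of Corollaries 1 and 2

For a family $A$, write $\mu=\sum_{l\ge0}A_l$ and $y=\sum_{l\ge1}A_l$. The Cauchy–Schwarz inequality gives $\sum_{l\ge1}\|A_l\|^2/m_l\ge\|y\|^2/m$. Hence, for a common weight $v$,
$$\|\mu\|^2-J(v\mathbf1;A)\ge2v\langle\mu,y\rangle-v^2\big(M+(1-\tfrac1m)\|y\|^2\big).\tag{18}$$

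### A. Proof of Corollary 1

If $\varepsilon\le b$, take $\|A_0\|=\varepsilon$ and all other $A_l=0$. Then $J\ge\varepsilon^2$, so $\Psi=0$. Now let $x=\varepsilon-b>0$.

*Lower bound.* For admissible $A$ and $0\le r\le1$,
$$2\langle\mu,y\rangle-r\|y\|^2=(2-r)\varepsilon^2-2(1-r)\langle\mu,A_0\rangle-r\|A_0\|^2\ge2\varepsilon x-rx^2.$$
If $b=0$, this holds for every $r$. Taking $r=v(1-1/m)$ in (18) gives
$$\Psi\ge2v\varepsilon x-v^2\big(M+(1-\tfrac1m)x^2\big)$$
for $0\le v\le1$, and for all $v\ge0$ if $b=0$. Small $v$ shows that $\Psi>0$. The choice $v=\varepsilon x/(M+(1-1/m)x^2)$ gives the left side of (11), and it is below one when $\varepsilon^2<M$.

*Upper bound.* For a unit vector $u$, take $A_0=bu$ and $A_l=xm_lh_l^2u/M$. These vectors sum to $\varepsilon u$. Put $\rho_l=\|A_l\|^2/C_l^2=x^2h_l^2/M^2$, so that $\sum_lm_l\rho_l=x^2/M=:\rho$.

Suppose that all $\rho_l<1$. Then $A$ is admissible. Set $Q=\sum_{l\ge1}m_l\rho_l/(1-\rho_l)$ and $X=\sum_{l\ge1}v_l\|A_l\|$. The Cauchy–Schwarz inequality gives, for every $v$,
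$$J(v;A)\ge(\varepsilon-X)^2+\frac{X^2}Q\ge\frac{\varepsilon^2}{1+Q}.$$
Thus $\Psi\le\varepsilon^2Q/(1+Q)$.

If $\rho<1$, then $\rho_l\le\rho$ and $Q\le\rho/(1-\rho)$, so $\Psi\le\varepsilon^2\rho$. If $\rho\ge1$, the same bound follows from $\Psi\le\varepsilon^2$. This proves the right side of (11).

Finally, let $p=1$, so that $\rho_1=\rho/m=x^2/C_1^2\le1$. If $\rho_1<1$, then $\varepsilon^2Q/(1+Q)$ equals the left side of (11). If $\rho_1=1$, the left side equals $\varepsilon^2$. Equality follows in both cases. ∎

### B. Proof of Corollary 2

Apply (9) and (18) to $\bar A$, for which $y=\frac1n\sum_{i\notin H_0}\mathbb E[g_i\mid s_i]$. Let $\bar y=\mathbb Ey$. Then $\|\mu-\bar y\|\le\omega$, and independence gives $\mathbb E\|y\|^2\le\|\bar y\|^2+\sigma^2/n$. Since $L_F\beta\le1$, the expected reduction is at least
$$\beta\langle\mu,\bar y\rangle-\frac{L_F\beta^2}2(\|\bar y\|^2+W)\ge\frac\beta2\big(\|\mu\|^2-\|\mu-\bar y\|^2\big)-\frac{L_F\beta^2}2W.$$
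This proves (13). Summing over rounds bounds the left side of (14) by $\omega^2+2\Delta/(\beta K)+L_F\beta W$. Substituting $\beta$ gives (14). ∎

## Appendix E. Proof of Lemma 3

We use two published theorems.

- Suppose that finitely supported real random variables satisfy $\mathbb E\varphi(Y)\le\mathbb E\varphi(X)$ for every convex $\varphi:\mathbb R\to\mathbb R$. Then they can be coupled so that $\mathbb E[X\mid Y]=Y$ [18], [21].
- Let a continuous function be concave in a variable from a compact convex set and convex in a variable from a convex set. Then the maximum over the first and the infimum over the second commute [22].

If $H_0$ is empty, omit the index $0$ throughout.

*Step 1: A stochastic matrix.* Fix $\pi\in\mathcal P$. We construct $T_{il}\ge0$ such that
$$\sum_lT_{il}=1,\qquad\sum_ic_iT_{il}=C_l,\qquad\sum_i\pi_iT_{il}=m_l.\tag{19}$$
The numbers $y_l=m_l/C_l$ increase strictly with $l$. Let $\varphi$ be convex, with subgradient $\gamma_l$ at $y_l$, so that $\gamma_l$ is nondecreasing. By Lemma 1, the sums $E_l=\sum_{j\le l}(\pi(H_j)-m_j)$ are nonpositive, and $E_p=0$. Therefore
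$$\sum_ic_i\varphi(\pi_i/c_i)-\sum_lC_l\varphi(y_l)\ge\sum_l\gamma_l\big(\pi(H_l)-m_l\big)=\sum_{l<p}E_l(\gamma_l-\gamma_{l+1})\ge0.$$

Let $I=i$ with probability $c_i/\bar s$, and put $X=\pi_I/c_I$. Let $Y=y_l$ with probability $C_l/\bar s$. By the last display, we can couple $X$ and $Y$ with $\mathbb E[X\mid Y]=Y$. Extend the coupling by drawing $I$ from its conditional law given $X$. Then $T_{il}=\Pr(Y=y_l\mid I=i)$ satisfies the first two identities in (19). The third follows from
$$\sum_i\pi_iT_{il}=\bar s\,\mathbb E[X\mathbf 1_{\{Y=y_l\}}]=C_ly_l=m_l.$$

*Step 2: Reduction to level weights.* Let $\mathcal K$ consist of the pairs $(w,\nu)\in\mathbb R^n\times\mathbb R_+^n$ for which some $\pi\in\mathcal P$ satisfies $w_i^2\le\nu_i\pi_i$ for all $i$. These inequalities define a convex set in $(w,\nu,\pi)$, so $\mathcal K$ is convex.

Let $\mathcal G$ be the set of Gram matrices of families $a_1,\dots,a_n$ with $\|a_i\|\le1$ and $\|\sum_ic_ia_i\|=\varepsilon$. It is nonempty, compact, and convex. Define
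$$\hat J(w,\nu;a)=\Big\|\sum_i(1-w_i)c_ia_i\Big\|^2+\sum_i\nu_ic_i^2(1-\|a_i\|^2).$$
This function is convex in $(w,\nu)$ and affine in the Gram matrix of $a$.

Fix $(w,\nu)\in\mathcal K$ with its $\pi$, take $T$ from Step 1, and set
$$v_l=\frac1{C_l}\sum_iT_{il}w_ic_i.$$
Since $|w_i|\le\sqrt{\nu_i\pi_i}$, the Cauchy–Schwarz inequality and (19) give
$$v_l^2C_l^2\le m_l\sum_iT_{il}\nu_ic_i^2.\tag{20}$$
In particular, $v_0=0$. By (8), some admissible $A$ has $J(v;A)\ge\varepsilon^2-\Psi$.

Put $u_l=A_l/C_l$ and $a_i=\sum_lT_{il}u_l$. Since $b=C_0$, all these vectors lie in the unit ball. Moreover,
$$\sum_ic_ia_i=\sum_lA_l,\qquad\sum_iw_ic_ia_i=\sum_lv_lA_l.$$
So the Gram matrix of $a$ lies in $\mathcal G$, and the first terms of $J(v;A)$ and $\hat J(w,\nu;a)$ agree. For the second terms, (20) and Jensen's inequality give
$$\sum_{l\ge1}\frac{v_l^2C_l^2}{m_l}(1-\|u_l\|^2)\le\sum_i\nu_ic_i^2\sum_lT_{il}(1-\|u_l\|^2)\le\sum_i\nu_ic_i^2(1-\|a_i\|^2).$$
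Hence $\max_{\mathcal G}\hat J(w,\nu;\cdot)\ge\varepsilon^2-\Psi$ for every $(w,\nu)\in\mathcal K$.

*Step 3: One hard configuration.* By the minimax theorem, a single element of $\mathcal G$ satisfies $\hat J\ge\varepsilon^2-\Psi$ on all of $\mathcal K$. Realize it by vectors in $\mathbb R^n$. If $w$ has schedulable support, extend that support to a base and let $\pi$ be its indicator. Then $(w,(w_i^2)_i)\in\mathcal K$, which gives (15). ∎

## Appendix F. Proof of Theorem 2

*Step 1: The instances.* Translate so that $\theta^k=0$. Choose $\kappa>0$ with $\kappa(1-\alpha\kappa)^2=L_F$. Give device $i$ the sample loss $\frac\kappa2\|\theta\|^2+\langle x,\theta\rangle$, where $x$ is isotropic Gaussian with mean $\bar x_i$. Then
$$\nabla F_i(\theta)=L_F\theta+(1-\alpha\kappa)^2\bar x_i,\qquad g_i=(1-\alpha\kappa)(x_i'-\alpha\kappa x_i),$$
where $x_i$ and $x_i'$ are the sample means over $\mathcal D_i$ and $\mathcal D_i'$. Thus $g_i$ is an unbiased isotropic Gaussian vector whose mean and variance we can choose freely.

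Take the $a_i$ of Lemma 3, and let $U$ be a uniformly random $d\times n$ matrix with orthonormal columns. Given $U$, choose the instance so that
$$g_i=s_i\Big(Ua_i+\sqrt{1-\|a_i\|^2}\,z_i\Big),\qquad\mu=U\sum_ic_ia_i,$$
with independent $z_i\sim N(0,I/d)$. Every $U$ gives an instance with the stated properties. An output $\theta^{k+1}=-\xi$ reduces the loss by exactly $\langle\mu,\xi\rangle-\frac{L_F}2\|\xi\|^2$.

*Step 2: Progress within the span.* Let $Z=[U,z_1,\dots,z_n]$ and $\chi=\|Z^\top Z-I\|_{\mathrm F}$. Summing the variances of the entries gives $\mathbb E\chi^2=(3n^2+n)/d$. Hence $\mathbb E\chi\le2n/\sqrt d$.

For a schedulable $S$, let $P_S$ be the projection onto the span of $\{g_i\}_{i\in S}$. If $w$ is supported on $S$, then $\mu-\frac1n\sum_iw_ig_i=Z\eta$ for a vector $\eta$ whose squared norm is the left side of (15). Hence $\|(I-P_S)\mu\|^2\ge(1-\chi)_+(\varepsilon^2-\Psi)$. Simultaneously for all schedulable $S$, we obtain
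$$\|P_S\mu\|^2\le\Psi+\chi\varepsilon^2.\tag{21}$$

*Step 3: Progress outside the span.* Fix the protocol's random seed. For each of the $2^B$ message values $j$, run the protocol as if it had received $j$. It chooses a set $S_j$ from the inner products, and then an output $-\xi_j$ from the inner products and the uploads. Let $e_j$ be the unit vector along $(I-P_{S_j})\xi_j$, or zero if this component vanishes. Maximizing the reduction over the span of the uploads and $e_j$ shows that this run gains at most
$$\frac{\|P_{S_j}\mu\|^2+\langle\mu,e_j\rangle^2}{2L_F}.\tag{22}$$

The joint law of $(\mu,g_1,\dots,g_n)$ is invariant under orthogonal maps. Condition on the inner products and on $\{g_i\}_{i\in S_j}$. Then $e_j$ is fixed, and $(I-P_{S_j})\mu$ is spherically symmetric in a subspace of dimension $N\ge d-n$. Its norm is at most $\varepsilon$.

A coordinate of a uniform unit vector in $\mathbb R^N$ has $2r$-th moment at most $(2r-1)!!/N^r$. Expanding the exponential, we find that $X_j=\langle\mu,e_j\rangle^2/\varepsilon^2$ satisfies $\mathbb E\exp((d-n)X_j/4)\le\sqrt2$. Jensen's inequality then gives
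$$\mathbb E\max_jX_j\le\frac{4\ln(2^B\sqrt2)}{d-n}\le\frac{3(B+1)}{d-n}.\tag{23}$$
The actual run is one of these $2^B$ runs. Combining (21)–(23) proves (16) on average over $U$, and therefore for some $U$. ∎

## Appendix G. Proof of Proposition 1

Let $R_1=q\sqrt{V/(1-q^2)}$ and $R_2=\sqrt{qV/(1-q)}$. Then $R_1\le R_2$, so $R=\min\{R_2,\max\{R_1,2q\lambda\}\}$.

*Upper bound.* Put $t=\|\mu\|$, $e=\frac1n\sum_{i\notin\mathcal N_k}g_i$, and $\eta=\beta/(1-q)\le1/L_F$. The step is $-\eta(\mu-e)$, so smoothness gives a reduction of at least $\frac\eta2(t^2-\|e\|^2)$. Since $\frac1n\sum_i\|g_i\|^2\le t^2+V$, the Cauchy–Schwarz inequality gives $\|e\|^2\le q(t^2+V)$; compare [6].

NUFM selects the norms farthest from $\lambda$. If some selected norm is at most $\lambda$, every omitted norm is at most $2\lambda$, so $\|e\|\le2q\lambda$. Otherwise the selected norms are the largest ones, so $\|e\|^2\le q^2(t^2+V)$. Together, these bounds give
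$$t^2-\|e\|^2\ge\max\Big\{(1-q)(t^2-R_2^2),\ \min\big\{t^2-4q^2\lambda^2,\ (1-q^2)(t^2-R_1^2)\big\}\Big\}.$$
For $t\ge R$, the right side is at least $(1-q)(t^2-R^2)$. Each such round therefore reduces the loss by at least $\frac\beta2(t^2-R^2)$. If some round has $t<R$, the claim is immediate. Otherwise it follows by summation.

*Lower bound.* We may assume $R>0$. Take $\alpha=0$, $d=3$, $\theta^0=0$, and $f_i(\theta)=\frac{L_F}2\|\theta\|^2+\langle x_i,\theta\rangle$. Give $n-m$ devices the vector $x_i=zu$, where $u$ is a unit vector and $z>0$.

If $R_1\le2q\lambda$, give the other $m$ devices $x_i=0$. They are selected when $z<2\lambda$, and the heterogeneity is $q(1-q)z^2$. Thus $\|\nabla F(0)\|=qz$ can approach $\min\{2q\lambda,R_2\}=R$.

If $R_1>2q\lambda$, place the other $m$ vectors at equally spaced points on a circle of radius $z'>z$, centered at the origin and orthogonal to $u$. They are selected when $z\ge\lambda$. As $z'\downarrow z$, the heterogeneity tends to $(1-q^2)z^2$. Thus $\|\nabla F(0)\|=qz$ can approach $R_1=R$.

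In both cases the selected gradients sum to zero, so NUFM never leaves the origin. ∎
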